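# What Pruning Buys: Eigenvector Rows at the Nearest-Neighbor Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rows of the leading eigenvectors of a sparse network at the scale of the distance between neighboring rows. Existing row-wise bounds and central limit theorems miss this scale by a power of the number of nodes $n$. For mixed membership blockmodels whose average degree $d$ satisfies $\log n\ll d\le n^{o(1)}$, we show that the joint law of any fixed number of normalized rows is smooth between the scales $n^{-\eta}$ and $n^{-1+\eta}$, for every $\eta>0$. We use this to determine the effect of the $r$-nearest-neighbor pruning step in the SPACL algorithm of Mao, Sarkar and Chakrabarti. A community with $n^\beta$ nearly pure nodes behaves, after pruning, as if it had $n^{\beta-r/(r+1)}$ of them. In the symmetric Dirichlet model, pruning therefore divides the estimation error by exactly $\sqrt{r+1}$ in the limit. On the other hand, it makes the algorithm inconsistent when $\beta<r/(r+1)$, although one pure node per community suffices without it.

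## 1 Introduction

Spectral embeddings of networks are often passed to a nearest-neighbor routine. A recommender looks up the users closest to a given user, and an outlier detector flags nodes with few others nearby. What matters in these tasks is the position of a node relative to the handful of nodes next to it.

We work with the Mixed Membership Stochastic Blockmodel (MMSB) [2]. Node $i$ has a probability vector $\theta_i\in\mathbb R^K$, which is the $i$th row of $\Theta$, and
$$P=\rho\,\Theta B\Theta^T,\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij})\quad\text{independently for } i\le j .$$
The rows of the matrix $\hat V$ of $K$ leading eigenvectors of $A$ lie near a simplex whose corners correspond to pure nodes.

Mao, Sarkar and Chakrabarti [12] estimate $\Theta$ with an algorithm called SPACL. It deletes high-norm rows that are far from their $r=10$ nearest neighbors, and then finds the corners by the successive projection algorithm (SPA) [8]. Their theory covers SPA and leaves out the pruning, which they support by simulations and a heuristic. We ask how much this step gains, and how many pure nodes it costs.

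The difficulty is one of scale. Once the simplex is normalized to unit size, neighboring rows are about $n^{-1/K}$ apart. Row-wise expansions [1, 11, 12], central limit theorems [4] and Berry–Esseen bounds [16] have errors no smaller than a power of $1/d$. In a sparse network they cannot tell whether any given row is pruned.

The closest work on the algorithmic side is by Jin, Ke, Moryoussef, Tang and Wang [9]. They prove upper bounds for a different rule, which deletes and averages points within a tuned radius, when the points carry independent Gaussian noise. Noskov and Panov [13] discuss pruning in networks, but analyze averaging over pure nodes instead. On the probabilistic side, Alt, Ducatez and Knowles [3] prove anti-concentration for diagonal Green function entries of Erdős–Rényi graphs. We need joint estimates for several eigenvector rows that remain accurate on events of polynomially small probability.

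We prove three results.

**Smoothness of eigenvector rows:** The joint characteristic function of finitely many rows is smaller than every power of $n$ at all frequencies between $n^\eta$ and $n^{1-\eta}$ (Theorem 3.1). To our knowledge, this is the first distributional result for sparse spectral embeddings at polynomially small scales.

**Counts of close rows:** Tight groups of rows occur with the same exponent as for independent points with a density on $\mathbb R^K$, even in the tails of the embedding (Theorem 3.2).

**Exact error of SPACL:** We find the leading term of the error, with its constant, and the sharp threshold $n^{r/(r+1)}$ for the number of nearly pure nodes (Theorem 3.4).

## 2 Notations and Algorithm

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d$ | $n\rho$ | $\sigma$ | $\sqrt{\log n/d}$ |
| $H$ | $(A-P)/d$ | $\hat V,\hat E$ | top $K$ eigenpairs of $A$, by magnitude |
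| $\mu$ | limiting law of the $\theta_i$ | $\Sigma$ | $\int\theta\theta^Td\mu$ |
| $\Gamma_k$ | $\int(e_k^TB\theta)\,\theta\theta^Td\mu$ | $\Omega_k$ | $(\Sigma B)^{-1}\Gamma_k(B\Sigma)^{-1}$ |

We write $\|\cdot\|$ for Euclidean and operator norms. Positive constants $c,C$ may change from line to line.

**Assumption 2.1.** The number $K\ge2$ and the nonsingular symmetric matrix $B\in[0,1]^{K\times K}$ are fixed. The matrix $\Theta$ is deterministic, the empirical law of its rows converges weakly to $\mu$, and every $\Gamma_k$ is positive definite. Finally, $d/\log n\to\infty$ and $d=n^{o(1)}$.

This assumption is in force throughout. The condition on $\Gamma_k$ holds for every Dirichlet law $\mu$. It also holds whenever $\Sigma$ is nonsingular and $B$ has positive entries. It implies that $\Sigma\succ0$ and that, uniformly in $j$,
$$\sum_lP_{jl}\theta_l\theta_l^T\succeq cdI,\qquad cd\le\sum_lP_{jl}\le d. \tag{1}$$

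**Algorithm (SPACL [12]).** Fix an integer $r\ge1$ and $q,\varepsilon\in(0,1)$.

1. Let $S_0$ be the set of nodes whose row of $\hat V$ has norm at least the $q$-quantile of the row norms.
2. Score each $i\in S_0$ by the mean distance from its row to the $r$ nearest other rows. Delete $i$ if its score is at least the $(1-\varepsilon)$-quantile of these scores. All undeleted nodes are *survivors*.
3. (SPA) Repeat $K$ times: pick the survivor whose row is farthest from the span of the rows already picked. The picked rows form $\hat V_p$.
4. Return $\hat\Theta=\hat V\hat V_p^{-1}$ and $\hat\rho\hat B=\hat V_p\hat E\hat V_p^T$.

The published parameters are $(r,q,\varepsilon)=(10,0.75,0.95)$. We write $r=0$ for the algorithm without steps 1 and 2. Like the consistency theorem of [12], our results concern $\hat\Theta$ before any thresholding or row normalization.

To remove the arbitrary choice of eigenbasis, put
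$$X=A\hat V(\rho B\Theta^T\hat V)^{-1},$$
and set $X=\Theta$ when this is not well defined. We call the rows $x_i\in\mathbb R^K$ of $X$ the *normalized rows*. By Lemmas 4.1 and 4.2, with high probability $x_i=\theta_i+O(\sigma)$, and distances between the $x_i$ agree up to constant factors with distances between the rows of $\sqrt n\,\hat V$.

## 3 Main results

### 3.1 Eigenvector rows at small scales

**Theorem 3.1 (Smoothness).** Fix $s\ge1$, $\eta\in(0,1/2)$ and $D>0$. For large $n$ the following holds. Let $S$ be a set of at most $s$ nodes, and let $\phi$ be a function of the rows of $A$ indexed by $S$, with $|\phi|\le1$. Then for all $\xi=(\xi_a)_{a\in S}\in(\mathbb R^K)^S$ with $n^\eta\le\|\xi\|\le n^{1-\eta}$,
$$\Big|\,\mathbb E\Big[\phi\,\exp\Big(\mathrm i\sum_{a\in S}\xi_a^Tx_a\Big)\Big]\Big|\le n^{-D}.$$

The proof is in Section 4. The factor $\phi$ lets us restrict attention to nodes with atypical neighborhoods. Call a random set of nodes $J$ *local* if, for every $i$, the event $\{i\in J\}$ depends only on row $i$ of $A$.

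**Theorem 3.2 (Counts of close rows).** Fix $r\ge1$, $\gamma\in(0,1)$ and $\beta\ge0$, and put $\lambda=(r+1)\beta-rK\gamma$. Let $J$ be local. Let $M$ count the $(r+1)$-element subsets of $J$ whose normalized rows have diameter at most $n^{-\gamma}$.

(a) If $\mathbb E|J|\le n^{\beta+o(1)}$, then $\mathbb EM\le n^{\lambda+o(1)}$.

(b) If $\mathbb E|J|=n^{\beta+o(1)}$ and $\lambda>0$, then $M=n^{\lambda+o_P(1)}$.

The proof is in Appendix B. For independent points such counts are classical [14]. Taking $r=1$ and letting $J$ contain all nodes gives the following.

**Corollary 3.3 (Closest pair).** If $K\ge3$, then $\min_{i\ne j}\|x_i-x_j\|=n^{-2/K+o_P(1)}$.

**Remark 3.1 (Stochastic Blockmodels).** These exponents involve the ambient dimension $K$ and not the dimension of the support of $\mu$. They hold even for a Stochastic Blockmodel with positive $B$, whose population rows take only $K$ values.

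### 3.2 Exact error of estimated quantities

**Assumption 3.1 (Nearly pure nodes).** There are $\beta_1,\dots,\beta_K\in[0,1]$, $\delta_0>0$ and $\omega_n=o(\sigma)$ such that, for each $k$, both $\{i:\|\theta_i-e_k\|\le\omega_n\}$ and $\{i:\|\theta_i-e_k\|\le\delta_0\}$ have $n^{\beta_k+o(1)}$ elements.

Pruning only examines rows of high norm. Let $v(\theta)=\theta^T\Sigma^{-1}\theta$. Call corner $k$ *exposed* if $\mu\{v<v(e_k)\}>q$, and *sheltered* if $\mu\{v\le v(e_k)\}<q$. Define
$$\beta_k^*=\begin{cases}\beta_k-\dfrac r{r+1}&\text{if $k$ is exposed},\\[4pt] \beta_k&\text{if $k$ is sheltered or } r=0.\end{cases}$$

The error also depends on the order in which SPA finds the communities. Given an order, let $I$ consist of $k$ and the communities after it. Let $u_k\in\mathbb R^K$ be column $k$ of $(\Sigma_{I,I})^{-1}$, padded with zeros. Let $\Lambda$ be the $K\times K$ matrix whose $k$th row is
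$$\Lambda_k=\sqrt{2\beta_k^*}\;\frac{\Omega_ku_k}{\sqrt{u_k^T\Omega_ku_k}} .$$

**Theorem 3.4 (Effect of pruning).** Suppose Assumption 3.1 holds, and either $r=0$ or each corner is exposed or sheltered.

(a) Suppose all $\beta_k^*>0$. With probability tending to one, SPA picks one node $i_k$ near each corner $k$. Label the estimates accordingly, and compute $\Lambda$ from the order of the picks. Then
$$x_{i_k}=e_k+\sigma\Lambda_k+o_P(\sigma),$$
$$n^{-1/2}\|\hat\Theta-\Theta\|_F=\sigma\|\Sigma^{1/2}\Lambda\|_F+o_P(\sigma),$$
$$\rho^{-1}\hat\rho\hat B=B+\sigma(\Lambda B+B\Lambda^T)+o_P(\sigma).$$

(b) Suppose $\beta_k^*<0$ for some $k$. With probability tending to one, every node with $\theta_i$ in a fixed neighborhood of $e_k$ is deleted. On this event, whenever $\hat\Theta$ is defined, $n^{-1/2}\|\hat\Theta-\Theta\Pi\|_F\ge c$ for every permutation matrix $\Pi$.

The proof is in Appendix C. In outline, the cut-off in step 2 is $n^{-1/K+o(1)}$ in normalized units. By Theorem 3.2, a region holding $n^\beta$ rows then contains about $n^{(r+1)\beta-r}$ groups tight enough to survive. So pruning erases the part of the embedding that is too thin to hold $n^{r/(r+1)}$ rows.

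**Remark 3.2 (The cost of pruning).** Give each community $\lceil n^\beta\rceil$ pure nodes, with $\beta<1$. Draw the other memberships from a symmetric Dirichlet law shrunk halfway toward the center of the simplex. Every corner is then exposed. With its published parameters, SPACL is consistent if $\beta>10/11$ and inconsistent if $\beta<10/11$. This does not contradict [12], whose guarantee with a single pure node per community is for $r=0$.

### 3.3 Application to the Dirichlet prior

**Corollary 3.5.** Let the $\theta_i$ be i.i.d. $\mathrm{Dirichlet}(\alpha)$ with $\alpha$ fixed. Suppose that either

1. $\alpha$ and $B$ are invariant under permutations of the communities, or
2. the $\alpha_k$ are distinct and all corners are exposed.

Write $\hat\Theta^{(r)}$ for the estimate that uses $r$ neighbors. Then
$$\frac{\|\hat\Theta^{(r)}-\Theta\|_F}{\|\hat\Theta^{(0)}-\Theta\|_F}\longrightarrow\frac1{\sqrt{r+1}}\qquad\text{in probability}.$$

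No planted pure nodes are needed. The limit does not depend on $K$, $B$, $\alpha$, $q$ or $\varepsilon$, and for $r=10$ it is about $0.30$.

**Remark 3.3 (Comparison to [9, 12]).** For fixed $K$ and $B$, [12] bounds the error of the unpruned algorithm by $d^{-1/2}$ times a power of $\log n$. Theorem 3.4 shows that a factor $\sqrt{\log n}$ is really present, even in the average error and for every fixed $r$. The rule in [9] uses about $\log n$ neighbors and can improve on this factor under independent Gaussian noise. Our result is two-sided, and it applies to the dependent rows of the network eigenvectors.

## 4 Analysis

Here we prove Theorem 3.1. We find many edges, each of which moves the phase $\sum_a\xi_a^Tx_a$ by a moderate amount. We then show that a random subset of them acts almost additively, so that resampling this subset randomizes the phase.

Two ideas are borrowed. Combining unique continuation with variables left free for resampling comes from Bourgain and Kenig [6]. Bounding a characteristic function by expanding around the linear part of the phase is used by Berkowitz [5] for clique counts. Lemmas 4.1–4.3 are proved in Appendix A.

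### 4.1 A fixed-point equation

Regard $x=(x_i)$ and $\theta=(\theta_i)$ as vectors in $(\mathbb R^K)^n$. For a $K\times K$ matrix $N$, write
$$((H\otimes N)y)_i=N\sum_jH_{ij}y_j,\qquad G(N)=(I-H\otimes N)^{-1},\qquad Z(y)=\frac1n\sum_jy_j\theta_j^TB .$$

**Lemma 4.1.** Suppose $\|A-P\|=O(\sqrt d)$. For large $n$, $X$ is well defined, $\|X-\Theta\|_F=O(\sqrt{n/d})$, and $\hat V=XL$ with
$$LL^T=(X^TX)^{-1},\qquad L\hat EL^{-1}=\rho B\Theta^TX.$$
There is a matrix $N=(\Sigma B)^{-1}+o(1)$ such that
$$x=\theta+(H\otimes N)x,\qquad NZ(x)=I. \tag{2}$$
Conversely, every real solution $(x',N')$ of (2) with $\|N'\|=O(1)$ has $x'=x$.

The next lemma is a first-order expansion of the kind proved in [1]. Let $\zeta_i=(\Sigma B)^{-1}\sum_jH_{ij}\theta_j$, which depends only on row $i$ of $A$.

**Lemma 4.2.** For each $D$, with probability at least $1-n^{-D}$,
$$\|A-P\|\le C\sqrt d,\qquad\max_i\|\zeta_i\|\le C\sigma,\qquad\max_i\|x_i-\theta_i-\zeta_i\|=o(\sigma).$$

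We call $A$ *regular* when these three bounds hold.

### 4.2 Optional edges

Generate $A$ in two stages. First, each pair $i<j$ is independently declared *fixed* with probability $P_{ij}/2$, *optional* with probability $P_{ij}$, and absent otherwise. A loop is fixed with probability $P_{ii}$ and absent otherwise. Call this information the *skeleton*, and let $A^+$ be the graph of all fixed and optional edges. Second, form $A$ from the fixed edges and those optional edges retained by independent fair coins.

**Lemma 4.3.** For each $D$ there is a constant $\ell$ such that, with probability at least $1-n^{-D}$, the skeleton is *good* in the following sense.

- **(S1)** Every node has at most $Cd$ edges in $A^+$ and at least $cd$ fixed non-loop edges.
- **(S2)** For every node $j$ and unit vector $y$, at least $cd$ optional edges $\{j,l\}$ have $|y^T\theta_l|\ge c$.
- **(S3)** Every set $U$ of at most $n^{1-\eta/2}$ nodes spans at most $\frac32|U|+\ell$ non-loop edges of $A^+$.

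Until the final proof of this section, fix a good skeleton and a regular $A$ built on it. All estimates are uniform in these choices and in $S$ and $\xi$. Put $\kappa=\eta/100$.

We need a bound on $G$ that depends only on the skeleton. With $C_1=\|(\Sigma B)^{-1}\|+2$ and $t_0=\lceil10\log n/\log d\rceil$, define
$$Q=\sum_{t=0}^{t_0}\Big(\frac{C_1(A^++P)}d\Big)^t+n^{-2}\mathbf 1\mathbf 1^T .$$
This matrix is symmetric, and $Q_{ii}\ge1$. For every complex $N'$ with $\|N'\|\le C_1$, the $K\times K$ blocks of $G(N')$ satisfy
$$\|G(N')_{ij}\|\le Q_{ij},\qquad\text{and}\qquad\max_i\sum_jQ_{ij}=n^{o(1)}. \tag{3}$$
Indeed, $G(N')_{ij}=\sum_t(H^t)_{ij}N'^t$. For $t\le t_0$ use $|H_{ij}|\le(A^+_{ij}+P_{ij})/d$. The remaining terms total at most $\sum_{t>t_0}(C/\sqrt d)^t\le n^{-2}$. By (S1), the row sums of $Q$ are at most $C^{t_0}=n^{o(1)}$.

### 4.3 Many edges influence the phase

Extend $\xi$ by zero outside $S$, so that the phase is $\langle\xi,x\rangle$. Let $g=G(N)^T\xi$. Then
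$$g_j=\xi_j+N^T\sum_lH_{jl}g_l. \tag{4}$$
By (3), $\|g_j\|\le w_j:=\|\xi\|\sum_{a\in S}Q_{aj}$, and $\sum_jw_j\le\|\xi\|n^{o(1)}$. So the level sets $U(\tau)=\{j:\|g_j\|\ge\tau\}$ satisfy
$$\tau|U(\tau)|\le\|\xi\|n^{o(1)}. \tag{5}$$
The next lemma shows that cancellations cannot make them much smaller.

**Lemma 4.4 (Unique continuation).** $|U(n^{-\kappa})|\ge\|\xi\|n^{\kappa-o(1)}$.

*Proof.* Let $\tau\ge n^{-\kappa}$ be such that $U=U(\tau)$ is nonempty. Let $U'=U(\tau/(C_2d))$, where $C_2$ is a large constant. We claim that $|U'|\ge cd|U|$.

Let $Y$ be the set of nodes outside $U'\cup S$ that are adjacent in $A$ to $U$. For $j\in Y$, equation (4) gives
$$\Big\|\sum_lA_{jl}g_l\Big\|\le d\|N^{-1}\|\|g_j\|+\rho\sum_l\|g_l\|\le\frac{C\tau}{C_2}+n^{-\eta+o(1)}<\frac\tau2 .$$
If $j$ had only one neighbor in $U'$, that neighbor would be in $U$, and the left side would be at least $\tau-C\tau/C_2>\tau/2$. So every $j\in Y$ has at least two neighbors in $U'$.

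By (5) and (S1), $|U'\cup Y\cup S|\le n^{1-\eta/2}$. Applying (S3) to $U'\cup Y$ gives $2|Y|\le\frac32(|Y|+|U'|)+\ell$, so $|Y|\le3|U'|+2\ell$. All edges of $A$ that meet $U$ lie within $U'\cup Y\cup S$, and at least $cd|U|/2$ of them are not loops. A second use of (S3) gives $cd|U|/2\le6|U'|+O(1)$, which proves the claim.

The rows of $H$ have bounded $\ell_1$ norm, so (4) shows that $U(c\|\xi\|)$ is nonempty. Put $\tau_t=c\|\xi\|(C_2d)^{-t}$, and take the last $t$ with $\tau_t\ge n^{-\kappa}$. Then $t=o(\log n)$, and
$$|U(n^{-\kappa})|\ge(cd)^t=(C_2d)^{t+1}n^{-o(1)}\ge\|\xi\|n^{\kappa-o(1)}.\qquad\square$$

Switching an optional edge $e=\{j,l\}$ on or off changes $H\otimes N$ by $\Delta_e=\pm d^{-1}(e_je_l^T+e_le_j^T)\otimes N$. Put
$$T_e=\sum_{p\ge0}\Delta_e(G\Delta_e)^p,\qquad a_e=\langle g,T_ex\rangle,$$
where $G=G(N)$. The operator $T_e$ is supported on the rows and columns of $e$, and $T_e=\Delta_e+O(d^{-2})$. Hence
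$$a_e=\pm\frac{g_j^TNx_l+g_l^TNx_j}d+O\Big(\frac{\|g_j\|+\|g_l\|}{d^2}\Big). \tag{6}$$
In particular, $|a_e|\le w_e:=\max(w_j,w_l)$.

Call an optional edge a *candidate* if $n^{-2\kappa}\le w_e\le1$. The candidates are determined by the skeleton, and there are at most $\|\xi\|n^{2\kappa+o(1)}$ of them. None meets $S$, because $w_a\ge\|\xi\|>1$ for $a\in S$. Call a candidate *active* if $|a_e|\ge n^{-2\kappa}$.

**Lemma 4.5.** At least $\|\xi\|$ candidates are active.

*Proof.* Choose $\tau\in(0,n^{-\kappa}]$ to maximize $\tau^2|U(\tau)|$. Lemma 4.4 and (5) give $\tau\ge n^{-\kappa-o(1)}$. Maximality gives $|U(c_0\tau)|\le c_0^{-2}|U(\tau)|$ for every constant $c_0\in(0,1)$.

Fix $j\in U(\tau)$. Apply (S2) in the direction of $N^Tg_j$, and recall that $x_l=\theta_l+o(1)$. This yields $cd$ optional edges $e=\{j,l\}$ with $|g_j^TNx_l|\ge c\|g_j\|$. If $c_0$ is small and $l\notin U(c_0\tau)$, then (6) gives $|a_e|\ge c\tau/d\ge n^{-2\kappa}$.

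By (5) and (S3), only $O(|U(\tau)|)$ edges lie within $U(c_0\tau)$. So at least $cd|U(\tau)|\ge\|\xi\|n^{\kappa-o(1)}$ optional edges satisfy $w_e\ge|a_e|\ge n^{-2\kappa}$. At most $\|\xi\|n^{o(1)}$ of these have $w_e>1$. $\square$

### 4.4 Switching many edges at once

Say that two candidates $e,e'$ *conflict* if $Q_{jj'}>n^{-20\kappa}$ for some $j\in e$ and $j'\in e'$. Edges that share a node always conflict. By (3) and (S1), each candidate conflicts with at most $n^{20\kappa+o(1)}$ others.

Let $F$ be a set of at most $m=\lceil n^{8\kappa}\rceil$ candidates, no two of which conflict. Every function on $\{0,1\}^F$ has a unique expansion $f(b)=\sum_{I\subseteq F}f_I\prod_{e\in I}b_e$. Define
$$\|f\|_*=\sum_In^{\kappa|I|}|f_I| .$$
Since $b_e^2=b_e$, this norm is submultiplicative. It makes the complex functions on $\{0,1\}^F$ a commutative Banach algebra $\mathcal A$, and $|f(b)|\le\|f\|_*$. For functions with values in $\mathbb C^K$ or $\mathbb C^{K\times K}$ we take the largest norm of an entry.

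**Lemma 4.6.** Let $x(b)$ be the normalized rows after switching the edges $e\in F$ with $b_e=1$. Then
$$\langle\xi,x(b)\rangle=\langle\xi,x\rangle+\sum_{e\in F}a_eb_e+f(b),\qquad\|f\|_*=o(1).$$

*Proof.* We first hold the matrix $N$ in (2) fixed, and then account for its dependence on $b$.

*Step 1.* Let $N'$ be complex with $\|N'\|\le C_1$, and form $G,\Delta_e,T_e$ using $N'$. Let $H_b$ be the switched matrix, and put $y_b(N')=(I-H_b\otimes N')^{-1}\theta$.

Expand this inverse in powers of $\sum_eb_e\Delta_e$. We have $\|\Delta_e\|\le C/d$ and $\|G\|\le2$, and the block of $G$ between distinct edges of $F$ has norm at most $2n^{-20\kappa}=o(1/m)$. So the expansion converges absolutely. Grouping consecutive repetitions of an edge gives
$$y_b(N')-y_0(N')=\sum_{p\ge1}\ \sum_{\substack{f_1,\dots,f_p\in F\\ f_t\ne f_{t+1}}}b_{f_1}\cdots b_{f_p}\;G\,T_{f_1}G\cdots G\,T_{f_p}\,y_0(N').$$
By (3), each row of $y_0(N')$ has norm at most $n^{o(1)}$. So the vector $T_{f_1}G\cdots T_{f_p}y_0(N')$, which is supported on the edge $f_1$, has norm at most $n^{-20\kappa(p-1)+o(1)}$. There are at most $m^p$ terms of order $p$, and each monomial has $*$-norm at most $n^{\kappa p}$.

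Thus the terms with $p=1$ have total weight at most $n^{9\kappa+o(1)}$, and those with $p\ge2$ have total weight at most $n^{-2\kappa+o(1)}$. Using (3) for the leftmost $G$, we get
$$\sum_j\big\|(y_b(N')-y_0(N'))_j\big\|_*\le n^{10\kappa}. \tag{7}$$
For $N'=N$ we have $y_0(N)=x$, and $\|g_j\|\le1$ at the endpoints of candidates. Therefore
$$\Big\|\langle\xi,y_b(N)\rangle-\langle\xi,x\rangle-\sum_ea_eb_e\Big\|_*\le n^{-2\kappa+o(1)}. \tag{8}$$

*Step 2.* On the polydisc $\max_{k,l}|E_{kl}|\le1/K$, define
$$\Psi(E)=Z(y_b(N+E)),\qquad\Phi(E)=\langle\xi,y_b(N+E)\rangle .$$
These are holomorphic maps into $\mathcal A^{K\times K}$ and $\mathcal A$. Since $\|y_0(N')-\theta\|=O(\sqrt{n/d})$, (7) gives, uniformly on the polydisc,
$$\|\Psi(E)-N^{-1}\|_*=o(1),\qquad\|\Psi(0)-N^{-1}\|_*=O(n^{10\kappa-1}),\qquad\|\Phi(E)\|_*=O(\|\xi\|n^{10\kappa}).$$

By Cauchy's estimates, both power series still converge when the entries of $E$ are elements of $\mathcal A$ with $\|E\|_*\le1/(2K)$. On this ball, $\Psi$ has Lipschitz constant $o(1)$ and $\Phi$ has Lipschitz constant $O(\|\xi\|n^{10\kappa})$. So $E\mapsto\Psi(E)^{-1}-N$ is a contraction of the ball. Iterating it from $0$ gives a real-valued fixed point $E^*$ with $\|E^*\|_*=O(n^{10\kappa-1})$.

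Evaluation at $b$ is a continuous algebra homomorphism. Hence $N'=N+E^*(b)$ and $y_b(N')$ solve (2) for the switched graph. Since $F$ is a matching, switching changes $\|A-P\|$ by at most $1$, and Lemma 4.1 gives $x(b)=y_b(N')$. So the phase is $\Phi(E^*)$, and
$$\|\Phi(E^*)-\Phi(0)\|_*=O(\|\xi\|n^{20\kappa-1})=o(1).$$
Together with (8), this proves the lemma. $\square$

*Proof of Theorem 3.1.* Given the skeleton, draw $m$ candidates independently and uniformly, independently of the coins. Keep a draw if it conflicts with no earlier draw, and let $F$ be the set kept. If there are no candidates, let $F$ be empty.

Switch the edges of $F$ according to independent fair bits $b$. This preserves the law of $A$ and leaves $\phi$ unchanged. Hence
$$\big|\mathbb E\,\phi\,e^{\mathrm i\langle\xi,x\rangle}\big|\le\mathbb E\,\big|\mathbb E_b\,e^{\mathrm i\langle\xi,x(b)\rangle}\big| .$$

Outside an event of probability $2n^{-D-1}$, the skeleton is good and $A$ is regular. Condition on both. Earlier draws exclude at most $n^{28\kappa+o(1)}\le\|\xi\|/2$ candidates. By Lemma 4.5, each draw is therefore kept and active with conditional probability at least $n^{-2\kappa-o(1)}$. By Chernoff's bound, $F$ contains at least $n^{5\kappa}$ active edges, except with probability at most $\exp(-n^{5\kappa})$.

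For such an $F$, take $f$ from Lemma 4.6 and write $e^{\mathrm if}=\sum_Ic_I\prod_{e\in I}b_e$. Then $\sum_In^{\kappa|I|}|c_I|\le e^{\|f\|_*}\le2$. All $|a_e|\le1$, so for any fixed $p$,
$$\big|\mathbb E_b\,e^{\mathrm i\langle\xi,x(b)\rangle}\big|\le\sum_I|c_I|\prod_{e\in F\setminus I}|\cos(a_e/2)|\le2n^{-\kappa p}+2\exp\Big(-\frac{(n^{5\kappa}-p)\,n^{-4\kappa}}8\Big).$$
The two terms come from $|I|>p$ and $|I|\le p$. Taking $p\ge(D+1)/\kappa$ finishes the proof. $\square$

## 5 Conclusion

We have shown that the rows of a sparse spectral embedding are smoothly distributed at the scale where nearest-neighbor methods operate. This determines the effect of pruning in SPACL: it lowers the exponent of the number of nearly pure nodes at each exposed corner by $r/(r+1)$. The same shift explains both the gain of $\sqrt{r+1}$ under a Dirichlet prior and the loss of consistency when pure nodes are scarce.

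The results are asymptotic, and the $n^{o(1)}$ factors include powers of $d$, so convergence may be slow. We have not treated polynomially growing degrees, or growing $K$ and $r$.

# Appendix

## A Proofs for Section 4

*Proof of Lemma 4.1.* The $K$ nonzero eigenvalues of $P$ have magnitude of order $d$. By Weyl's inequality, so do $K$ eigenvalues of $A$, and the others are $O(\sqrt d)$. Put $L=\rho B\Theta^T\hat V\hat E^{-1}$. The eigenvalue equation reads
$$\hat V=\Theta L+dH\hat V\hat E^{-1}.$$
The last term has norm $O(d^{-1/2})$, so the singular values of $L$ are of order $n^{-1/2}$. Thus $X=\hat VL^{-1}$ is well defined and $\|X-\Theta\|_F=O(\sqrt{n/d})$.

The two identities for $L$ follow from $\hat V^T\hat V=I$ and the definition of $L$. The second says that $dZ(x)^T=L\hat EL^{-1}$. Multiplying the display by $L^{-1}$ therefore gives $X=\Theta+HXN^T$ with $N=Z(x)^{-1}$, which is (2). Also $Z(x)\to\Sigma B$.

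Conversely, let $(x',N')$ solve (2). Then $X'$ has rank $K$ and $PX'N'^T=d\,\Theta$. Hence
$$AX'=dX'(N'^T)^{-1}=X'\rho B\Theta^TX'.$$
The columns of $X'$ span an invariant subspace of $A$ on which all eigenvalues have magnitude at least $d/\|N'\|$. This must be the span of $\hat V$. So $X'=AX'(\rho B\Theta^TX')^{-1}=X$. $\square$

*Proof of Lemma 4.2.* Theorem 5.2 of [10] states that if $n\max P_{ij}\le d$ and $d\ge c\log n$, then $\|A-P\|\le C\sqrt d$ with probability at least $1-n^{-D}$, where $C$ depends on $c$ and $D$. Bernstein's inequality bounds $z_i=\sum_jH_{ij}\theta_j$ by $C\sigma$, and hence bounds $\zeta_i$.

For the last bound we use the leave-one-out method of [1]. Fix a deterministic real $N'$ with $\|N'\|\le C_1$, and let $y=G(N')\theta$. Define $y^{(i)}$ in the same way after zeroing row and column $i$ of $H$. Then $y^{(i)}$ is independent of row $i$, and $y^{(i)}_i=\theta_i$.

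Put $m_0=\max_i\|y-y^{(i)}\|$. Every row of $y^{(i)}-\theta$ has norm at most $2m_0$, and $\|y^{(i)}-\theta\|=O(\sqrt{n/d})$. Conditionally on $y^{(i)}$, Bernstein's inequality gives
$$z_i':=\sum_jH_{ij}(y_j^{(i)}-\theta_j)=O(\sigma d^{-1/2}+\sigma^2m_0).$$
The resolvent identity gives $\|y-y^{(i)}\|\le C(\|z_i\|+\|z_i'\|+d^{-1/2})$. So $m_0\le C(\sigma+\sigma^2m_0)$, and $m_0=O(\sigma)$. Consequently,
$$y_i-\theta_i-N'z_i=N'z_i'+N'\sum_jH_{ij}(y_j-y_j^{(i)})=O(\sigma d^{-1/2}+\sigma^3).$$

The failure probability can be made any negative power of $n$. So this holds simultaneously for all $i$ and all $N'$ in a $1/n$-net. Replacing the matrix $N$ of Lemma 4.1 by the nearest net point changes $x$ by $O(n^{-1/2})=o(\sigma)$. Since $N=(\Sigma B)^{-1}+o(1)$, the lemma follows. $\square$

*Proof of Lemma 4.3.* Property (S1) follows from (1) and Chernoff's bound. By (1) and Bernstein's inequality, the sum of $\theta_l\theta_l^T$ over the optional neighbors of $j$ is at least $cdI$. This sum has at most $Cd$ terms, each of norm at most one, which gives (S2).

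For (S3), a given set of $u$ nodes spans at least $p\ge\frac32u+\ell$ edges with probability at most $(2u\rho)^p$. The total failure probability is thus at most
$$\sum_{u\le n^{1-\eta/2}}\Big(\frac{en}u\Big)^u(2u\rho)^{3u/2+\ell}=\sum_{u\le n^{1-\eta/2}}\big(2ed\sqrt{2u\rho}\big)^u(2u\rho)^\ell\le n^{-\eta\ell/2+o(1)}.$$
It remains to take $\ell$ large. $\square$

## B Proof of Theorem 3.2

Let $\nu=\mathbb E|J|$. Finner's inequality [7] states that $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^2)^{1/2}$ for nonnegative functions $Y_i$ of independent variables, provided each variable enters at most two of the functions. Hence $\mathbb Ee^{t|J|}\le\exp(\nu(e^{2t}-1)/2)$ for all real $t$. It follows that, for fixed $p$,
$$\mathbb E|J|^p=O((1+\nu)^p),\qquad\text{and}\qquad|J|/\nu\to1\text{ in probability if }\nu\to\infty. \tag{9}$$

For a tuple $S=(i_0,\dots,i_p)$ of distinct nodes, put
$$\chi_S=1\{S\subseteq J\},\qquad\delta_S=(x_{i_1}-x_{i_0},\dots,x_{i_p}-x_{i_0}).$$
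Let $\psi$ be smooth and compactly supported on $\mathbb R^{Kp}$, and let $\psi_h=h^{-Kp}\psi(\cdot/h)$ with $n^{-1+2\eta}\le h\le1$. For every $D$, Fourier inversion gives
$$\mathbb E[\chi_S\psi_h(\delta_S)]=(2\pi)^{-Kp}\int_{\|t\|\le n^\eta}\hat\psi(ht)\,\mathbb E[\chi_Se^{\mathrm it^T\delta_S}]\,dt+O(n^{-D}). \tag{10}$$
Here Theorem 3.1, used with $\eta/2$, removes the frequencies between $n^\eta$ and $n^{1-\eta}$. The rapid decay of $\hat\psi$ removes the higher ones. Choosing $\psi$ to dominate the indicator of a large ball yields
$$\mathbb P\big(S\subseteq J,\ \operatorname{diam}\{x_i:i\in S\}\le2h\big)\le C(hn^\eta)^{Kp}\,\mathbb E\chi_S+O(n^{-D}). \tag{11}$$
For part (a), take $p=r$ and $h=n^{-\gamma}$. Sum (11) over $S$, use (9), and let $\eta$ decrease to zero.

For part (b), we compare the count at scale $h=n^{-\gamma}$ with a count at a much coarser scale, where the pigeonhole principle applies. Put $h'=n^{-\gamma'}$ with $0<\gamma'<\min(\gamma,\beta/K)$. Let $\psi$ be a smooth probability density on $\mathbb R^{Kr}$, positive at $0$ and supported in the ball of radius $1/2$. Define
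$$Y_h=\sum_S\chi_S\psi_h(\delta_S),$$
where the sum is over $(r+1)$-tuples. We show that $\mathbb E(Y_h-Y_{h'})^2=o(\nu^{2r+2})$ by expanding over pairs of tuples $S,S'$.

*Disjoint tuples.* Apply the argument for (10) jointly to $(\delta_S,\delta_{S'})$. For $\|t\|\le n^\eta$ we have $|\hat\psi(ht)-\hat\psi(h't)|=O(h'n^\eta)$. So these pairs contribute
$$O\big(n^{2Kr\eta}(h'n^\eta)^2\nu^{2r+2}\big),$$
which is $o(\nu^{2r+2})$ for small $\eta$.

*Tuples sharing $j\ge1$ nodes.* The mixed products of $\psi_h$ and $\psi_{h'}$ have a negative sign and can be dropped. For $a\in\{h,h'\}$, the product $\psi_a(\delta_S)\psi_a(\delta_{S'})$ is $O(a^{-2Kr})$. It vanishes unless the $2r+2-j$ rows involved have diameter at most $2a$. By (9) and (11), these pairs contribute at most
$$\nu^{2r+2}\,n^{-\beta j+K\gamma(j-1)+O(\eta)+o(1)}.$$
The quantity $-\beta j+K\gamma(j-1)$ is affine in $j$. It equals $-\beta<0$ at $j=1$ and $-\lambda<0$ at $j=r+1$. So this contribution is also $o(\nu^{2r+2})$ for small $\eta$.

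Finally, with high probability all rows lie in a fixed ball. Cut this ball into $O(h'^{-K})$ cells of diameter at most $ch'$. Since $|J|h'^K\to\infty$ in probability, Hölder's inequality shows that at least $c|J|^{r+1}h'^{Kr}$ tuples from $J$ lie within a single cell. Thus $Y_{h'}\ge c\nu^{r+1}$ with probability tending to one, and the second moment bound gives the same for $Y_h$. Therefore
$$M\ge ch^{Kr}Y_h\ge n^{\lambda-o(1)}.$$
Part (a) and Markov's inequality give the matching upper bound. $\square$

## C Proofs of Theorem 3.4 and Corollary 3.5

All statements in this section hold with probability tending to one. By Lemma 4.1, the inner product of rows $i$ and $j$ of $\sqrt n\,\hat V$ is $x_i^T\hat\Sigma^{-1}x_j$, where $\hat\Sigma=X^TX/n\to\Sigma$. So the squared row norms are $v(\theta_i)+o(1)$, uniformly in $i$.

We may shrink $\delta_0$ without affecting Assumption 3.1. After doing so, all nodes with $\|\theta_i-e_k\|\le\delta_0$ belong to $S_0$ if $k$ is exposed, and none does if $k$ is sheltered.

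**Lemma C.1 (The cut-off).** Fix $r\ge1$ and $\eta\in(0,1/(2K))$.

1. Every survivor in $S_0$ belongs to a set of $r+1$ nodes whose normalized rows have diameter at most $n^{-1/K+\eta}$.
2. If the normalized rows of $r+1$ nodes have diameter at most $n^{-1/K-\eta}$, then all these nodes survive.

*Proof.* Up to constant factors, $\sqrt n$ times the score of $i$ is the distance $\varrho_i$ from $x_i$ to its $r$th nearest neighbor.

Cut a fixed ball containing all rows into $o(n)$ cells of diameter at most $n^{-1/K+\eta/2}$. Only $o(n)$ rows lie in cells holding at most $r$ rows. So $\varrho_i\le n^{-1/K+\eta/2}$ for all but $o(n)$ nodes.

By Theorem 3.2(a), applied to pairs, only $o(n)$ pairs of rows are within $n^{-1/K-\eta/2}$ of each other. So $\varrho_i\ge n^{-1/K-\eta/2}$ for all but $o(n)$ nodes.

Since $|S_0|\ge cn$, the rescaled cut-off lies between constant multiples of these two bounds. Both claims follow. $\square$

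We also need the tails of $\zeta_i$. Kolmogorov's exponential bounds [15, Theorem 5.2.2] imply the following. If a sum of independent centered variables, each bounded by $b$, has variance $s^2$, and if $z\to\infty$ with $zb/s\to0$, then the sum exceeds $zs$ with probability $\exp(-(1+o(1))z^2/2)$.

The summands of $\zeta_i$ are $O(1/d)$, and $d\operatorname{Cov}(\zeta_i)=\sum_l\theta_{il}\Omega_l+o(1)$. Hence, for fixed $w\ne0$ and $t>0$, uniformly in $i$,
$$\mathbb P(w^T\zeta_i\ge t\sigma)=n^{-t^2/(2\sum_l\theta_{il}w^T\Omega_lw)+o(1)}. \tag{12}$$

**Lemma C.2 (Extreme survivors).** Suppose $\beta_k^*>0$. Let $w\ne0$ satisfy $w_k\ge w_l$ for all $l$, and put $h_k(w)=\sqrt{2\beta_k^*\,w^T\Omega_kw}$. For every $t\in(0,h_k(w))$ there is $\delta>0$ such that:

1. Every survivor with $\|\theta_i-e_k\|\le\delta$ has $w^T(x_i-e_k)\le(h_k(w)+t)\sigma$.
2. Some survivor with $\|\theta_i-e_k\|\le\omega_n$ has $w^T(x_i-e_k)\ge(h_k(w)-t)\sigma$.

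*Proof.* Consider the local sets
$$J_+=\{j:\|\theta_j-e_k\|\le2\delta,\ w^T\zeta_j\ge(h_k(w)+t/2)\sigma\},$$
$$J_-=\{j:\|\theta_j-e_k\|\le\omega_n,\ w^T\zeta_j\ge(h_k(w)-t/2)\sigma\}.$$
For small $\delta$, (12) gives constants $c_+,c_->0$ with
$$\mathbb E|J_+|\le n^{\beta_k-\beta_k^*-c_+},\qquad\mathbb E|J_-|=n^{\beta_k-\beta_k^*+c_-+o(1)}.$$
We may take $c_+<1/2$.

Since $w^T(\theta_j-e_k)\le0$, Lemma 4.2 gives $w^T(x_j-e_k)\le w^T\zeta_j+o(\sigma)$ for all $j$. So if node $i$ violates claim 1, then $J_+$ contains $i$ and every node whose row is within $o(\sigma)$ of $x_i$. Lemma 4.2 also shows that any survivor in $J_-$ satisfies claim 2.

If $k$ is sheltered or $r=0$, then $\beta_k=\beta_k^*$. In this case $J_+$ is empty, and $J_-$ is nonempty by (9) and consists of survivors.

Otherwise $\beta_k-\beta_k^*=r/(r+1)$. Take $\eta$ small in terms of $c_+$ and $c_-$. By Theorem 3.2(a), no $r+1$ rows from $J_+$ have diameter at most $n^{-1/K+\eta}$, which is $o(\sigma)$. By Theorem 3.2(b), some $r+1$ rows from $J_-$ have diameter at most $n^{-1/K-\eta}$. Lemma C.1 now gives both claims. $\square$

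*Proof of Theorem 3.4(a).* We use induction on the steps of SPA. There are finitely many possible orders, so we can apply Lemma C.2 to all of them at once.

Suppose the earlier picks are within $o(1)$ of distinct corners, and let $I$ index the remaining corners. The next pick maximizes $x^T\hat Rx$ over survivors, where this form is the squared $\hat\Sigma^{-1}$-distance to the span of the earlier picks. By the Schur complement formula, $\hat R\to R$, where $R$ is $(\Sigma_{I,I})^{-1}$ padded with zeros.

On the simplex, $\theta^TR\theta$ is maximized exactly at the corners $e_k$, $k\in I$, with the largest $R_{kk}$. By Lemma C.2 there are survivors near every corner. So the next pick $i$ has $\theta_i=e_k+o(1)$ for one such $k$.

Put $u=Re_k$, which is the vector $u_k$ in the definition of $\Lambda$. Its $k$th coordinate is strictly the largest. Indeed, $R_{lk}<\sqrt{R_{ll}R_{kk}}\le R_{kk}$ for $l\in I\setminus\{k\}$, and $R_{lk}=0$ for $l\notin I$. Hence $u^T(\theta-e_k)\le-c\|\theta-e_k\|$ on the simplex.

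For $x=e_k+o(1)$,
$$x^T\hat Rx-e_k^T\hat Re_k=(2u+o(1))^T(x-e_k).$$
Compare the pick $i$ with the survivor given by the second claim of Lemma C.2 for $w=u$. Since $x_i=\theta_i+O(\sigma)$, this first shows that $\|\theta_i-e_k\|=O(\sigma)$. So $z=(x_i-e_k)/\sigma$ is bounded, and the same comparison gives
$$u^Tz\ge h_k(u)-o_P(1).$$

For small fixed $a>0$, the first claim of Lemma C.2 applies to $w=u\pm ae_l$. Subtracting the last display gives
$$\pm z_l\le\frac{h_k(u\pm ae_l)-h_k(u)}a+o_P(1).$$
Letting $a\to0$, we obtain $z=\nabla h_k(u)+o_P(1)=\Lambda_k+o_P(1)$. This completes the induction.

The picked rows of $X$ thus form $X_p=I+\sigma\Lambda+o_P(\sigma)$, and $\hat\Theta=XX_p^{-1}$. Since $\|X-\Theta\|_F=o(\sigma\sqrt n)$,
$$\|\hat\Theta-\Theta+\sigma\Theta\Lambda\|_F=o_P(\sigma\sqrt n),$$
which gives the second expansion. By Lemma 4.1,
$$\hat\rho\hat B=X_pL\hat EL^TX_p^T=X_p\,\rho B\Theta^TX(X^TX)^{-1}X_p^T=\rho X_p\big(B+O(d^{-1/2})\big)X_p^T,$$
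which gives the third. $\square$

*Proof of Theorem 3.4(b).* Here $k$ is exposed and $\beta_k<r/(r+1)$. Apply Theorem 3.2(a) to $J=\{j:\|\theta_j-e_k\|\le\delta_0\}$. For small $\eta$, no $r+1$ rows from $J$ have diameter at most $n^{-1/K+\eta}$. By Lemmas 4.2 and C.1, every node with $\|\theta_i-e_k\|\le\delta_0/2$ is deleted.

So every row of $X_p$ is at distance at least $\delta_0/3$ from $e_k$, and $\|I-\Pi X_p\|_F\ge\delta_0/3$ for every $\Pi$. Now
$$(\hat\Theta-\Theta\Pi)X_p=\Theta(I-\Pi X_p)+(X-\Theta).$$
The right side has Frobenius norm at least $c\sqrt n$, and $\|X_p\|=O(1)$. The claim follows. $\square$

*Proof of Corollary 3.5.* A Dirichlet vector lies within $1/d$ of $e_k$ with probability at least $cd^{-\sum_l\alpha_l}=n^{-o(1)}$. By Chernoff's bound and the law of large numbers, our assumptions hold almost surely with $\omega_n=1/d$ and all $\beta_k=1$. We condition on $\Theta$.

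In the symmetric case, $v$ is strictly convex and takes the same value at every corner, so all corners are exposed. Thus in both cases $\beta_k^*=1/(r+1)$. For a given order, $\Lambda$ is therefore $(r+1)^{-1/2}$ times its value at $r=0$, which is nonzero.

In the symmetric case, $\|\Sigma^{1/2}\Lambda\|_F$ does not depend on the order. In the second case, $(\Sigma_{I,I})^{-1}$ is a positive multiple of
$$\operatorname{diag}(1/\alpha_l)_{l\in I}-\frac{\mathbf 1\mathbf 1^T}{1+\sum_{l\in I}\alpha_l}.$$
So SPA finds the communities in increasing order of $\alpha_k$, for every $r$. The corollary now follows from Theorem 3.4(a). $\square$
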